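# Eliminating assertions modulo XOR, abelian groups and exponentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Assertions extend the Dolev–Yao model with communicable formulas that stand for zero-knowledge certificates. Ramanujam, Sundararajan and Suresh showed that insecurity for boundedly many sessions stays in NP when assertions are added to a free term algebra. We ask whether assertions make the problem harder when the operators obey algebraic laws.

We consider free operators, alone or with one of XOR, an abelian group, or Diffie–Hellman exponentiation without multiplication of bases. In each case, if honest agents assert only true statements, insecurity with assertions reduces in nondeterministic polynomial time to deducibility constraints on terms. The reduction works for every intruder who can apply these operators, whatever other rules it has. For executable protocols and the standard intruder, it follows that insecurity is in NP. In contrast, with associative concatenation, an empty word and a hash function, derivability from a single true assertion is undecidable, whichever sound equality rules are added.

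## 1 Introduction

### 1.1 Background

In the Dolev–Yao model [DY83], messages are terms, and the network is run by an intruder who computes with terms but cannot break cryptography. Deciding whether a protocol leaks a secret within a bounded number of sessions is NP-complete [RT03].

This result has been extended in two directions. One gives the operators algebraic laws, such as those of XOR or exponentiation [CS03, CKRT05, CKRT08]. The other lets agents send *assertions* [RSS17]. These are formulas such as $\exists xy.\,\mathsf{enc}(x,y)\bowtie c$, where $\bowtie$ denotes equality, and a recipient may infer new formulas from them. Ramanujam, Sundararajan and Suresh [RSS22, RSS24] proved that insecurity with assertions is in NP for free term algebras whose deduction rules have the subterm property.

Familiar certificates, such as a proof of knowledge of a discrete logarithm, need both extensions at once.

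### 1.2 The insecurity problem

Can assertions make insecurity harder than it is for terms over the same algebra? The following examples show what is involved. We write the multiplication of exponents additively.

**Example 1.1.** An agent with secret $s$ publishes $a=\exp(g,s)$ and the assertion $\exists x.\exp(g,x)\bowtie a$. For which known $b$ can the intruder certify $\exists z.\exp(g,z)\bowtie b$? It can do so when $b=\exp(g,w)$ or $b=\exp(a,w)$ for a derivable $w$. In the second case the witness is $x+w$, whose value it need not know. Both conditions mention only terms.

**Example 1.2.** In an abelian group, the intruder receives $\exists x.\,2x\bowtie a$ and wants $\exists z.\,2z\bowtie b$. Every $w+kx$, with $w$ derivable and $k\in\mathbb Z$, is a candidate witness. It succeeds if $2w+ka=b$. Since $a$ may depend on the intruder's earlier messages, this equation multiplies two unknowns. Here, fortunately, only the parity of $k$ matters.

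In general, the intruder may combine many certificates, nest hidden values inside other operators, and use hidden values as exponents. The subterm property on which [RSS22] relies is then unavailable.

### 1.3 Our contribution

We prove three results, all for honest agents who send only true assertions.

1. **Assertions can be eliminated** (Theorems 3.1 and 5.1). Take free operators, alone or with one of XOR, an abelian group, or exponentiation without multiplication of bases. Bounded insecurity reduces in nondeterministic polynomial time to deducibility constraints on terms. The intruder must be able to apply these operators, and may have arbitrary further rules.
2. **Insecurity is in NP** in all four cases, for executable protocols and the standard intruder (Theorem 5.3). This and the first result extend to predicates, list membership and *says* (Theorem 6.1).
3. **Concatenation is different** (Theorem 7.1). For words with a hash function, derivability from one true assertion is undecidable under every set of additional sound equality rules.

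The proof in [RSS22] shrinks the intruder's messages while preserving derivations. We leave the messages unchanged and show that a derivation needs only polynomially many facts about them. These facts can be guessed and then imposed as ordinary constraints.

### 1.4 Related work

To our knowledge, [RSS24] is the most general earlier decidability result for assertions with an active intruder. It allows free constructors, with destructors that return immediate subterms. Our reduction removes this restriction on deduction rules even in the free case. For example, it allows the unblinding rule for blind signatures. Zero-knowledge proofs have also been modelled as terms [BMU08] and as composable logical statements [MPR13].

Without assertions, XOR is treated in [CS03, CKRT05], groups and exponentiation in [MS05, CKRT08], and combinations of theories in [CR05, CR08]. Constraint solving for an intruder on words is decidable [CK06]. Proposition 5.2 belongs to this line of work and is not claimed as new. We prove it because the published protocol models differ in their details.

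Our proofs use congruence closure [NO80] and the free completion of partial algebras [Eva51]. Treating new generators in order of creation resembles the linear constant restrictions of [BS96]. Section 7 uses the classical device of encoding Post's problem in a direct product of free monoids.

### 1.5 Organization of the paper

Section 2 presents terms and assertions, and Section 3 proves the elimination theorem. Sections 4 and 5 apply it to protocols. Section 6 treats the extended syntax, Section 7 treats concatenation, and Section 8 lists open questions. Two proofs are deferred to appendices.

## 2 The Dolev–Yao model: terms and formulas

### 2.1 Terms

Fix a finite set $F$ of *free operators*, such as pairing, encryption and hashing. We consider four *theories*, each with a signature $\Sigma$.

- **FREE** has $\Sigma=F$ and no equations.
- **AG** adds $+,-,0$ and the abelian group laws.
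- **XOR** is AG with $x+x=0$.
- **DH** is AG with an operator $\exp$ and the laws $\exp(x,0)=x$ and $\exp(\exp(x,y),z)=\exp(x,y+z)$.

**Definition 2.1.** A *model* is a $\Sigma$-algebra satisfying the equations of the theory and the applicable *cancellation laws*:
$$f(\bar x)=f(\bar y)\Rightarrow \bar x=\bar y\quad(f\in F),\qquad\qquad \exp(x,y)=\exp(x,z)\Rightarrow y=z.$$

**Definition 2.2.** A *message algebra* is a countable model $M$, possibly with further operators, in which distinct names denote distinct elements. An *intruder* assigns to each finite $S\subseteq M$ a $\Sigma$-subalgebra $\langle S\rangle\supseteq S$, monotonically in $S$.

Terms are built from names, variables and all operators of $M$. The *standard* message algebra consists of ground terms modulo the theory and the equations
$$\mathsf{fst}((x,y))=x,\quad \mathsf{snd}((x,y))=y,\quad \mathsf{dec}(\mathsf{enc}(x,y),y)=x,\quad \mathsf{adec}(\mathsf{aenc}(x,\mathsf{pk}(y)),y)=x.$$
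Here pairing, $\mathsf{enc}$, $\mathsf{aenc}$ and $\mathsf{pk}$ belong to $F$, and the four destructors lie outside $\Sigma$. The normal forms recalled in Appendix B show that this algebra is a model. The *standard intruder* closes $S$ under all operators.

### 2.2 Formulas

An *assertion* is built from equalities $t\bowtie u$ using $\wedge$ and $\exists$. Quantified variables may occur only below operators of $\Sigma$. The *public terms* of an assertion are its maximal subterm occurrences without quantified variables. They are sent along with it.

Up to prenexing, an assertion is $\exists\bar x.\,\varphi(\bar t,\bar x)$, where $\bar t$ lists the public terms and $\varphi(\bar p,\bar x)$ is a conjunction of $\Sigma$-equations. We call $\varphi$ its *shape*. An assertion without free variables is *true* if its equations have a solution in $M$.

### 2.3 Proof system for assertions

Let $D=\langle S\rangle$. An *expression* is a $\Sigma$-term over quantified variables and elements of $D$, where each variable-free subterm is identified with its value. Sequents have the form $D;A\vdash\alpha$, and all terms in them are expressions. We use the natural deduction rules for axioms, $\wedge$ and $\exists$, with expressions as witnesses, together with the following rules.

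| Rule | Premises | Conclusion |
|---|---|---|
| eq | none | $t\bowtie t$, or an instance of an equation of the theory |
| sym | $t\bowtie u$ | $u\bowtie t$ |
| trans | $t\bowtie u$ and $u\bowtie v$ | $t\bowtie v$ |
| cons ($f\in\Sigma$) | $t_i\bowtie u_i$ for all $i$ | $f(\bar t)\bowtie f(\bar u)$ |
| proj ($f\in F$) | $f(\bar t)\bowtie f(\bar u)$ | $t_i\bowtie u_i$ |
| log (DH only) | $\exp(t,u)\bowtie\exp(t,u')$ | $u\bowtie u'$ |

### 2.4 Remarks about the proof rules

A known ciphertext can be written as the expression $\mathsf{enc}(m,k)$ only if $m,k\in D$. Otherwise it is an opaque constant. This expresses the abstractability conditions that [RSS22] places on proj and on $\exists$-introduction. Unlike that paper, we allow compound keys.

As in [RSS22], a finite set of hypotheses can be replaced by the conjunction of their bodies, with the bound variables renamed apart as *eigenvariables*. Derivability then has an algebraic description.

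**Lemma 2.3.** *Let $\varphi(\bar x)$ and $\psi(\bar x,\bar z)$ be conjunctions of equalities between expressions. Then $D;\varphi\vdash\exists\bar z.\psi$ if and only if the following holds. For every model $N$ and $\Sigma$-homomorphism $\eta:D\to N$, every solution of $\varphi$ in $N$ extends to a solution of $\psi$, where $d\in D$ is read as $\eta(d)$.*

**Proof.** Every rule is sound in every model. Conversely, the expressions over $\bar x$, modulo equality provable from $\varphi$, form a model. It receives a homomorphism from $D$, and $\bar x$ solves $\varphi$ in it. A solution of $\psi$ in this model supplies witnesses for $\exists$-introduction. ∎

## 3 Derivability problem for assertions

**Theorem 3.1 (Elimination).** *For each of the four theories there is a nondeterministic polynomial-time algorithm that takes conjunctions of $\Sigma$-equations $\varphi(\bar p,\bar x)$ and $\psi(\bar p,\bar x,\bar z)$, and outputs conjunctions of $\Sigma$-equations $\chi(\bar p,\bar w,\bar y)$ with the following property.*

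*Let $M$ be a countable model, $D$ a nonempty subalgebra, and $\bar a$ a tuple from $D$ such that $\varphi(\bar a,\bar x)$ has a solution in $M$. Then*
$$D;\varphi(\bar a,\bar x)\vdash\exists\bar z.\,\psi(\bar a,\bar x,\bar z)$$
*if and only if some output $\chi(\bar a,\bar w,\bar y)$ has a solution in $M$ with $\bar w$ in $D$.*

The algorithm sees neither $M$ nor $D$. The simpler case FREE is proved in Appendix A. In the rest of this section, $R=\mathbb Z/2$ for XOR and $R=\mathbb Z$ for AG and DH.

### 3.1 Preliminaries

A *form* is a finite $R$-linear combination of variables. A *flat system* has three kinds of equations:

- *linear equations* $\ell=0$;
- *applications* $v=f(v_1,\dots,v_k)$ with $f\in F$;
- for DH, *edges* $v=\exp(u,\ell)$.

Here $u,v,v_i$ are variables and $\ell$ is a form. In the last two kinds, $v$ is the *result*. An edge leads from $u$ to $v$, has *weight* $\ell$, and is identified with its reverse $u=\exp(v,-\ell)$.

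By naming subterms with extra variables in $\bar x$ and $\bar z$, we make $\varphi$ and $\psi$ flat, with coefficients of constant size. Let $n$ be their total size, and let $X$ and $Z$ be the sets of variables in $\bar x$ and $\bar z$.

A *context* is a flat system $\Gamma$ over variables $V=W\sqcup X$, together with an equivalence $\equiv$ on $V$. A *realization* is a solution $\omega:V\to M$ of $\Gamma$ that is constant on $\equiv$-classes and maps $W$ into $D$. Assignments are extended linearly to forms.

We now describe the forms that are provably equal to known messages. For a module $L$ of forms, an *$L$-walk* is a sequence of consecutive steps of two kinds. A step is either an edge of $\Gamma$, or a *jump* from $u$ to $v$ where $u\equiv v$ and $u-v\in L$. The weight of a walk is the sum of its edge weights.

**Definition 3.2.** $L(\Gamma)$ is the least module $L$ that contains $W$ and the forms of the linear equations of $\Gamma$, and satisfies the following.

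- **(C1)** If $v=f(\bar v)$ and $v'=f(\bar v')$ are in $\Gamma$ and $v\equiv v'$, then $v-v'\in L$ iff $v_i-v_i'\in L$ for all $i$.
- **(C2)** If an $L$-walk of weight $\ell$ leads from $u$ to $v$ and $u\equiv v$, then $u-v\in L$ iff $\ell\in L$.

These conditions are preserved by intersections, so a least such module exists.

**Lemma 3.3.** *Let $\omega$ be a realization and $\eta:D\to N$ a homomorphism into a model. Let $\nu$ solve $\Gamma$ in $N$, with $\nu=\eta\omega$ on $W$. Then $\omega(\ell)\in D$ and $\nu(\ell)=\eta\omega(\ell)$ for all $\ell\in L(\Gamma)$. For DH, if an $L(\Gamma)$-walk of weight $\ell$ leads from $u$ to $v$, then $\nu(v)=\exp(\nu(u),\nu(\ell))$.*

**Proof.** Let $L'$ be the set of forms $\ell$ with $\omega(\ell)\in D$ and $\nu(\ell)=\eta\omega(\ell)$. It is a module containing $W$ and the linear equations. Moreover,
$$\text{if }\omega(\ell)=0,\text{ then }\ \ell\in L'\iff\nu(\ell)=0.\tag{1}$$
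Hence jumps preserve both $\omega$ and $\nu$, and the claim about walks holds for $L'$-walks, under both assignments.

In (C1) and (C2), the cancellation laws of $M$ show that $\omega$ vanishes on $v_i-v_i'$ and on $\ell$, respectively. By (1), these conditions become congruence and cancellation in $N$. So $L'$ satisfies them, and $L(\Gamma)\subseteq L'$. ∎

### 3.2 Short derivations

Fix $M,D,\bar a$ as in the theorem. The *full context* treats each element of $D$ as a variable and takes $W=D$. Its system $\Gamma$ consists of $\varphi(\bar a,\bar x)$ and the *diagram* $\Delta$, which contains all equations $d=f(\bar d)$ and $d=\exp(d',d'')$ true in $D$.

Let $\omega$ extend the identity on $D$ by a solution of $\varphi$. Put $u\equiv v$ iff $\omega(u)=\omega(v)$. Through Section 3.5, $L$ denotes $L(\Gamma)$ for this context.

**Lemma 3.4.** *$L$ is generated by $D$, the linear equations of $\varphi$, and the conclusions of polynomially many successive applications of (C1) and (C2), using walks of length $O(n)$. Variables joined by an $L$-walk are joined by one of length $O(n)$.*

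**Proof.** Let $L'$ be a module containing $D$. A jump between distinct variables has an end in $X$, since $\omega$ is injective on $D$. Thus a simple path or cycle has $O(n)$ steps that are not edges of $\Delta$.

Consecutive edges of $\Delta$ can be replaced by one, because $D$ is a subalgebra. This changes the weight by a form over $D$. So every simple path or cycle can be replaced by a *short* walk, of length $O(n)$, with the same ends and the same weight modulo $L'$. This proves the second statement.

Suppose $L'$ satisfies (C2) for short walks. Then all simple cycles have weight in $L'$. Every walk therefore has the weight of a simple path with the same ends, modulo $L'$, and (C2) holds for all walks. Consequently we can build $L$ by repeatedly adding a missing conclusion of (C1), or of (C2) for a short walk.

Each module in this sequence contains $D$, so it is determined by its projection to $R^X$. The projected generators have entries of size $O(n)$. Over $\mathbb Z/2$, the dimension increases at every step. Over $\mathbb Z$, the rank increases at most $n$ times. At a fixed rank, the index of the lattice in the integer points of its rational span is at most $2^{O(n\log n)}$, by Hadamard's inequality. This index at least halves at each step. Hence there are $O(n^2\log n)$ steps. ∎

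### 3.3 A model of the hypotheses

A *partial model* is an $R$-module with partial injective operations $f\in F$ and, for DH, a set of *triples* $\exp(a,e)=b$. We require that:

- all trivial triples $\exp(a,0)=a$ are present;
- triples are closed under reversal, which negates the weight, and composition, which adds weights;
- in every triple, $a=b$ iff $e=0$.

It follows that $a,e$ determine $b$, and that $a,b$ determine $e$.

Let $L_0=\{\ell\in L:\omega(\ell)=0\}$, and let $P_0$ be the module of all forms modulo $L_0$. Write $[\ell]$ for the class of $\ell$. Set $f([\bar v])=[v]$ for each application $v=f(\bar v)$ in $\Gamma$. Include the trivial triples, and the triple $\exp([u],[\ell])=[v]$ for each $L$-walk of weight $\ell$ from $u$ to $v$.

This is a partial model. Indeed, (C1) and injectivity in $M$ make each $f$ well defined and injective. Walks compose because $[u]=[v]$ permits a jump. Finally, along a walk, $\omega(u)=\omega(v)$ iff $\omega(\ell)=0$. Together with (C2), this gives $[u]=[v]$ iff $[\ell]=0$.

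We complete $P_0$ through a chain $P_{j+1}=P_j\oplus Rb$, where $b$ is a new generator. Each step defines one missing value.

- If $f(\bar a)$ is undefined, set $f(\bar a)=b$.
- If $\exp(a,e)$ is undefined, then for each triple $\exp(a',e')=a$, add $\exp(a',e'+e)=b$ and its reverse.

In both cases we add the trivial triples of the new elements. In the second case $e'+e\ne0$, since otherwise $\exp(a,e)=a'$ would already be defined. A composition through $b$ has the same weight as the corresponding composition through $a$. So $P_{j+1}$ is a partial model, and it has no new triples between elements of $P_j$.

All these modules are countable. A fair enumeration of missing values therefore produces a model $N=\bigcup_jP_j$. The map $d\mapsto[d]$ is a homomorphism from $D$: it respects the group operations by the definition of $L_0$, and the other operations because $\Delta\subseteq\Gamma$. The assignment $v\mapsto[v]$ solves $\varphi$.

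### 3.4 Making the goal linear

In any context, a *goal* is a flat system over $V\cup Z$. We regard a map $c:Z\to R$ as zero on $V$ and extend it linearly.

A nonlinear equation of a goal is *loose* if some such $c$ takes the value $1$ on its result and vanishes on:

- the arguments of that equation;
- the arguments and results of all other nonlinear equations;
- the forms of all linear equations.

The arguments of an edge are its source and its weight. Looseness is a linear system in $c$, so it can be tested in polynomial time. We allow four steps on goals.

- **(G1)** Replace $v=f(\bar v)$ by $v=v'$ and $\bar v=\bar v'$, where $v'=f(\bar v')$ belongs to $\Gamma$ or is another equation of the goal.
- **(G2)** Replace $v=\exp(u,\ell)$ by $u=v$ and $\ell=0$. Alternatively, replace it by $u=u'$, $v=v'$ and $\ell=\ell'$, where an $L(\Gamma)$-walk of weight $\ell'$ leads from $u'$ to $v'$.
- **(G3)** Given two edges $v=\exp(u,\ell)$ and $v'=\exp(u',\ell')$ of the goal, replace the second by $v=v'$ and $u'=\exp(u,\ell-\ell')$.
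- **(G4)** Delete a loose equation.

**Lemma 3.5.** *Let $\nu$ be as in Lemma 3.3. If $\nu$ extends to a solution of the goal after a step, it extends to a solution of the goal before the step.*

**Proof.** For (G1)–(G3), the same extension works, using Lemma 3.3 for (G2). For (G4), let $e$ be the value of the right-hand side of the deleted equation minus the value of its result. Replace $\nu(z)$ by $\nu(z)+c(z)e$ for each $z\in Z$. This satisfies the deleted equation and preserves all the others. ∎

**Lemma 3.6.** *Suppose $D;\varphi(\bar a,\bar x)\vdash\exists\bar z.\psi(\bar a,\bar x,\bar z)$. In the full context, polynomially many steps of polynomial size turn $\psi$ into a linear goal that has a solution in $P_0$ extending $v\mapsto[v]$.*

**Proof.** By Lemma 2.3, $\psi$ has such a solution $\nu$ in the model $N$ of Section 3.3. Its finitely many equations already hold in some partial model of the chain. We show how to descend from $P_{j+1}=P_j\oplus Rb$ to $P_j$.

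First use (G2) to remove every edge whose weight has value $0$. Call a remaining nonlinear equation *new* if it does not hold in $P_j$. After reversing edges if necessary, every new equation has result value $b$ and argument values in $P_j$.

If there are new equations, keep one and treat the others as follows.

- If $b$ was created as $f(\bar a)$, all new equations are applications of $f$ to $\bar a$. Remove the others by (G1).
- If $b$ was created as an exponential, all new equations are edges. Apply (G3) to each of the others, using the kept edge as the first edge. The resulting edges join elements of $P_j$, so they hold in $P_j$.

Write $\nu=\nu'+c\,b$, where $\nu'$ takes values in $P_j$ and $c$ takes values in $R$. Both components satisfy the linear equations, and $c$ vanishes on $V$. If a new equation remains, $c$ shows that it is loose, and we delete it. Now $\nu'$ solves the goal in $P_j$.

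At $P_0$, every remaining application matches one in $\Gamma$, and is removed by (G1). Every remaining edge is trivial or matches a walk, and is removed by (G2). We may use a short walk, since the ends of a triple determine its weight.

Each round that changes the goal decreases the number of nonlinear equations. There are thus at most $n$ such rounds, each with $O(n)$ steps. A round at most doubles the largest coefficient in a weight, so coefficients have $O(n)$ bits. ∎

### 3.5 Small witnesses

Write the linear goal as $B\bar z=\bar t$, where $B$ is a matrix over $R$ and $\bar t$ is a tuple of forms over $V$. Membership of a tuple in $L$ or $D$ is meant componentwise.

**Lemma 3.7.** *There are forms $\bar s$ over $X$, of polynomial bit size, and $\bar d$ in $D$ such that*
$$B\bar s-\bar t\in L\qquad\text{and}\qquad B(\bar d+\omega(\bar s))=\omega(\bar t)\ \text{ in }M.\tag{2}$$

**Proof.** Every element of $P_0$ is $[d+s]$ for some $d\in D$ and form $s$ over $X$. So Lemma 3.6 gives $\bar d,\bar s$ satisfying (2). For XOR there is nothing more to prove.

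Over $\mathbb Z$, Lemma 3.4 makes the first condition of (2) the projection of an integer linear system of polynomial size. A solvable integer linear system has a particular solution, and a basis for its homogeneous solutions, of polynomial size [Sch86, Ch. 5]. Hence the first condition defines a set $\bar s_0+\Lambda$, where
$$\Lambda=\{\bar r\text{ over }X:B\bar r\in L\},$$
and $\bar s_0$ and a generating set of $\Lambda$ have polynomial size.

Invert a maximal nonsingular submatrix of $B$, pad its transposed position with zeros, and clear denominators. This gives an integer matrix $G$ and an integer $q>0$, of polynomial size, with $BGB=qB$.

Reduce the coefficients of the generators of $\Lambda$ modulo $q$. We obtain $\bar s=\bar s_1+q\bar r$, where $\bar r\in\Lambda$ and $\bar s_1\in\bar s_0+\Lambda$ has polynomial size. By Lemma 3.3, $\bar e=B\omega(\bar r)$ lies in $D$. Also,
$$BG\bar e=BGB\,\omega(\bar r)=qB\,\omega(\bar r).$$
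Therefore $\bar s_1$ and $\bar d+G\bar e$ satisfy (2). ∎

### 3.6 The algorithm

**Proof of Theorem 3.1 for XOR, AG and DH.** The algorithm guesses the following data, all of polynomial size.

1. A finite set $W$, a map from $\bar p$ to $W$, a set $\theta$ of applications and edges over $W$, and an equivalence $\equiv$. It replaces $\bar p$ by its image and sets $\Gamma=\varphi\cup\theta$.
2. Successive applications of (C1) and (C2), which together with $W$ and the linear equations generate a module $L'\subseteq L(\Gamma)$.
3. Steps (G1)–(G4), using $L'$-walks, that turn $\psi$ into a linear goal $B\bar z=\bar t$.
4. Forms $\bar s$ over $X$ with $B\bar s-\bar t\in L'$.

Checking these guesses requires only the solution of linear systems over $R$, which takes polynomial time [Sch86, Ch. 5].

The output $\chi$ consists of $\Gamma$, the equations $u=v$ for $u\equiv v$, the equations identifying $\bar p$ with its image, and
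$$B(\bar w'+\bar s)=\bar t,$$
where $\bar w'$ is new. The variables $\bar w$ are those of $W$ and $\bar w'$. The others form $\bar y$. Binary coefficients are expressed by repeated doubling, using further variables in $\bar y$.

Suppose $\chi$ has a solution $\omega$ as in the theorem. Then $\omega$ is a realization. Let $\eta:D\to N$ be a homomorphism into a model, and let $\nu$ solve $\varphi$ in $N$. Extend $\nu$ by $\eta\omega$ on $W$. It then solves $\theta$ too. Put $\bar z=\eta\omega(\bar w')+\nu(\bar s)$. By Lemma 3.3,
$$B\bar z-\nu(\bar t)=\eta\bigl(B\omega(\bar w')+\omega(B\bar s-\bar t)\bigr)=0.$$
Lemma 3.5 gives a solution of $\psi$, and Lemma 2.3 gives derivability.

Conversely, suppose the assertion is derivable. Lemmas 3.4, 3.6 and 3.7 supply items 2–4 in the full context. They mention polynomially many elements of $D$ and equations of $\Delta$. Take these elements, together with $\bar a$, as $W$, and these equations as $\theta$. All membership tests remain valid, since the unmentioned elements of $D$ occur in no other generator. The resulting $\chi$ is solved by $\omega$ and $\bar w'=\bar d$. ∎

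## 4 Protocols and the insecurity problem

A *role* is a sequence of pairs $(\beta,\alpha)$, each meaning that the agent receives $\beta$ and replies with $\alpha$. A term $t$ is sent as $t\bowtie t$. A *protocol* consists of finitely many roles, a finite set of names, and a finite nonempty set $S_0$ of ground terms initially known to the intruder.

A *session* is a prefix of a role whose parameters have been replaced by names from this set. Its remaining free variables are *intruder variables*, which are renamed apart in different sessions.

**Definition 4.1.** Let $\xi=(\beta_1,\alpha_1)\cdots(\beta_m,\alpha_m)$ be an interleaving of sessions, and let $\beta_{m+1}=\gamma$ be a secret assertion. Let $S_i$ consist of $S_0$ and the public terms of $\alpha_1,\dots,\alpha_i$. For an assignment $\sigma$ of the free variables in $M$, put $D_i=\langle\sigma(S_i)\rangle$. The pair $(\xi,\sigma)$ is an *attack* if:

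1. every $\sigma(\alpha_i)$ is true;
2. for every $i\le m+1$, the public terms of $\sigma(\beta_i)$ lie in $D_{i-1}$, and
$$D_{i-1};\sigma(\alpha_1),\dots,\sigma(\alpha_{i-1})\vdash\sigma(\beta_i).$$

The *bounded insecurity problem* asks, given a protocol, $\gamma$, and $K$ in unary, whether there is an attack with at most $K$ sessions.

In [RSS22], each sender must derive its assertions before $\sigma$ is applied. That is a condition on sessions alone, and by soundness it makes condition 1 automatic. We require only truth and do not perform that separate check.

**Definition 4.2.** A protocol is *executable* if, in every session, each intruder variable of a sent assertion is itself a public term of a previously received assertion.

Thus agents compute their replies from the messages they receive. For example, an agent can receive $v\bowtie\mathsf{enc}(x,k)$ and reply with $\mathsf{dec}(v,k)$.

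The corresponding problem for terms is the following.

**Definition 4.3.** A *constraint system* consists of finite sets of terms $S_0\subseteq\dots\subseteq S_m$, with $S_0$ ground and nonempty, constraints $S_i\rhd t$, and equations between terms. A *solution* is an assignment $\sigma$ in $M$ that satisfies the equations and has $\sigma(t)\in\langle\sigma(S_i)\rangle$ for every constraint. We call $t$ a *target* of $S_i$. The system is *executable* if each variable of each $S_i$ is itself a target of some $S_j$ with $j<i$.

## 5 Insecurity is in NP

**Theorem 5.1 (Transfer).** *For each of the four theories, a nondeterministic polynomial-time algorithm maps instances of bounded insecurity to constraint systems. For every message algebra and intruder as in Definition 2.2, there is an attack if and only if some output has a solution. Executable protocols yield executable systems.*

**Proof.** Guess $\xi$ and take the sets $S_i$ of Definition 4.1. Include the equations of every $\alpha_i$, with its bound variables replaced by new variables. These express condition 1. Include $S_{i-1}\rhd t$ for each public term $t$ of $\beta_i$.

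For each $i\le m+1$, apply Theorem 3.1 to the conjunction of the shapes of $\alpha_1,\dots,\alpha_{i-1}$ and to the shape of $\beta_i$. In the output $\chi_i$, replace the parameters by the corresponding public terms, and rename the other variables apart. Include these equations, and the constraints $S_{i-1}\rhd w$ for $w$ in $\bar w$.

If $\sigma$ satisfies the constraints of the first paragraph, the parameters lie in $D_{i-1}$ and the hypotheses are true. Theorem 3.1 therefore applies. It shows that $\sigma$ extends to a solution for some choice of the $\chi_i$ exactly when condition 2 holds. The last claim is immediate from Definition 4.2. ∎

So, in these theories, any decision procedure for constraints on terms also decides insecurity with assertions. For the standard intruder we use the following bound, proved in Appendix B.

**Proposition 5.2.** *For each of the four theories, with the standard message algebra and intruder, solvability of executable constraint systems is in NP.*

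**Theorem 5.3.** *For each of FREE, XOR, AG and DH, with the standard message algebra and intruder, bounded insecurity of executable protocols with assertions is in NP.*

**Proof.** Combine Theorem 5.1 and Proposition 5.2. ∎

## 6 Extended syntax

The extended syntax of [RSS22] has three further kinds of atoms: predicates $P(\bar t)$, list membership $t\twoheadleftarrow l$ for a list $l$ of names, and $t\ \mathit{says}\ \alpha$. List entries are public terms, and lists are compared as sets. Assume $\mathsf{pk}\in F$. The additional rules are:

- **subst:** from $t\twoheadleftarrow l$ and $t\bowtie u$, infer $u\twoheadleftarrow l$.
- **wk:** from $t\bowtie a$, infer $t\twoheadleftarrow l$ if $a\in l\subseteq D$.
- **prom:** from $t\twoheadleftarrow[a]$, infer $t\bowtie a$.
- **int:** from $t\twoheadleftarrow l_j$ for finitely many $j$, infer $t\twoheadleftarrow\bigcap_jl_j$.
- **say:** from $\alpha$, infer $\mathsf{pk}(k)\ \mathit{says}\ \alpha$ if $k\in D$.

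As in [RSS22], *says* has no elimination rule, and equalities cannot rewrite predicates or signed statements. Such atoms are compared literally, up to bound variables and the evaluation of variable-free subterms. They impose no condition on truth. List atoms have their evident meaning.

**Theorem 6.1.** *Theorems 5.1 and 5.3 hold for the extended syntax.*

**Proof.** To express truth, guess an entry for each list atom of the honest sends that is outside the scope of *says*. It remains to reduce each derivability requirement to instances of Theorem 3.1.

Let $E$ be the atoms of the hypotheses, with eigenvariables, treating each *says* formula as one atom. Fix true values for the eigenvariables. Start with the equalities of $E$ and repeat the following *promotion*. If atoms $t_j\twoheadleftarrow l_j$ of $E$ have provably equal $t_j$ and $\bigcap_jl_j=[a]$, add $t_1\bowtie a$. The name $a$ must be the true value of $t_1$. Hence at most one equality is added per list atom, and all added equalities are true.

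Define when a formula *holds* as follows.

- An equality holds if it follows from these equalities by the rules of Section 2.3.
- $t\twoheadleftarrow l$ holds if $t\bowtie a$ holds for some $a\in l$. It also holds if $l=\bigcap_jl_j$ for atoms $t_j\twoheadleftarrow l_j$ of $E$ such that every $t\bowtie t_j$ holds.
- A predicate holds if it is in $E$.
- $t\ \mathit{says}\ \alpha$ holds if it is in $E$, or if $t=\mathsf{pk}(k)$ with $k\in D$ and $\alpha$ holds.
- Conjunctions and existential formulas hold as usual, with expressions as witnesses.

Every formula that holds is derivable. Conversely, induction on proofs shows that if a substitution of expressions makes the hypotheses of a derivable sequent hold, it makes the conclusion hold. Rule prom is covered by promotion. For int, suppose one premise holds through $t\bowtie a$. Then $a$ is the true value of $t$ and belongs to every list, so the conclusion holds. Otherwise we combine the atoms used for the premises. The remaining rules are immediate from the definition.

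The reduction guesses a sequence of promotions and justifies each by Theorem 3.1. For each atom of the goal, it guesses the clause by which that atom holds. Use of the say rule introduces a target $w$ and matches the speaker against the public term $\mathsf{pk}(w)$.

A literal match against an atom of $E$ is resolved by traversing the two trees.

- Opposite a public term, the goal subterm must become variable-free. Its witness variables become new targets, and we obtain an equation between public terms.
- Opposite any other expression, a witness variable is assigned that expression, provided it contains no variable bound within the atom.
- Elsewhere, the symbols must agree.

Two assignments to one variable are compared by the same traversal. All of this takes polynomial time. What remains of the goal is an existentially quantified conjunction of equalities, possibly mentioning eigenvariables. Theorem 3.1 covers this case. The sets $S_i$ are unchanged, so executability is preserved. ∎

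## 7 Concatenation

Now let $\Sigma$ consist of associative concatenation, its unit $\varepsilon$, and a binary free operator $h$. The algebra $M$ consists of words whose letters are names or have the form $h(u,v)$ with $u,v\in M$. The intruder can concatenate, hash and take factors. Derivability of terms is then decidable in polynomial time.

We use the rules of Section 2.3, with the monoid laws in eq. One might hope to simplify reasoning by adding rules, such as cancellation. Consider any rule that infers an equality from finitely many equalities, all written as $\Sigma$-terms over schematic variables. Call it *sound* if it is valid in $M$.

**Theorem 7.1.** *Add any set of sound rules to this system. It is undecidable whether $\langle c\rangle;\alpha\vdash\gamma$, given a message $c$ and true assertions $\alpha,\gamma$ whose only public term is $c$. In particular, insecurity is undecidable for one session.*

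**Proof.** We reduce from the modified Post correspondence problem [HU79]. Given pairs $(g_i,g'_i)$ of binary words, it asks whether $g(1w)=g'(1w)$ for some sequence $w$ of indices. Here $g$ and $g'$ concatenate the indicated words. We regard $0$ and $1$ as names.

Let $\bar x$ list the following variables, where $a\in\{0,1\}$. To each we associate a quadruple of words.

| Variable | Quadruple |
|---|---|
| $l_a$ | $(a,\varepsilon,0,0)$ |
| $r_a$ | $(\varepsilon,a,0,0)$ |
| $s_i$ | $(g_i,g'_i,\varepsilon,0)$ |
| $t_a$ | $(a,a,0,\varepsilon)$ |
| $m_a$ | $(\varepsilon,\varepsilon,a,\varepsilon)$ |
| $n_a$ | $(\varepsilon,\varepsilon,\varepsilon,a)$ |

Write $e=m_0n_0$. For a word $v$, write $l(v)$ for the corresponding product of the $l_a$, and similarly for $r,s,t$. Let $\varphi(\bar x)$ state that:

- every $l_a$ commutes with every $r_b$;
- $m_0$ and $n_0$ commute with each other and with all $l_a,r_a,s_i,t_a$;
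- $m_1$ commutes with all $s_i$, and $n_1$ with all $t_a$;
- $s_i\,m_0\,e^{|g_i|+|g'_i|}=l(g_i)\,r(g'_i)\,e$ and $t_a\,n_0\,e=l_ar_a$.

The quadruples satisfy $\varphi$ coordinatewise. Let $\psi(\bar x,z,z',u,u')$ state that:

- $s_1zu=z'u'$;
- $z$ commutes with $m_0,m_1$, and $z'$ commutes with $n_0,n_1$;
- $u$ and $u'$ commute with $l_0,l_1,r_0,r_1$.

Put $H(\bar x,y)=h(x_1,h(x_2,\dots h(x_j,y)\dots))$ and $c=H(\varepsilon,\dots,\varepsilon,k)$, for a new name $k$. Define
$$\alpha=\exists\bar xy.\ H(\bar x,y)\bowtie c\wedge\varphi,\qquad \gamma=\exists\bar xyzz'uu'.\ H(\bar x,y)\bowtie c\wedge\psi.$$
Both are true: take $y=k$ and all other variables empty. In particular, an honest agent who knows $k$ can derive $\alpha$.

Suppose $g(1w)=g'(1w)=v$. From $\varphi$ and the monoid laws we obtain
$$s(1w)\,m_0^{|w|+1}e^{2|v|}=l(v)r(v)\,e^{|w|+1}=t(v)\,n_0^{|v|}e^{|v|+|w|+1}.$$
Take $z=s(w)$ and $z'=t(v)$, and let $u,u'$ be the trailing products of $m_0$ and $n_0$ on the two sides. The required commutations follow from $\varphi$. Thus $\gamma$ is derivable without any added rule.

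Conversely, suppose $\gamma$ is derivable. Let $N$ be the $\Sigma$-subalgebra of $M^4$ generated by the quadruples $\hat x$ in the table and by $\hat y=(k,k,k,k)$. Being a subalgebra of a power of $M$, it satisfies every sound rule.

The algebra $\langle c\rangle$ is freely generated by $c$, because the second argument of the outermost $h$ in $c$ is not derivable. So $c\mapsto H(\hat x,\hat y)$ extends to a homomorphism into $N$, under which $\alpha$ holds. By soundness, $\gamma$ holds there too. Injectivity of $h$ forces its witnesses for $\bar x$ to be $\hat x$.

Erase, in each coordinate, all letters other than $0$ and $1$. This is a monoid homomorphism that fixes $\hat x$ and erases $\hat y$ and every value of $h$. We obtain a solution of $\psi$ in the monoid generated by the table.

A word that commutes with both $0$ and $1$ is empty. This has three consequences.

- The third coordinate of $z$ is empty. So $z$ is a product of the $s_i$ and $n_a$, and its first two coordinates are $(g(w),g'(w))$ for some $w$.
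- The fourth coordinate of $z'$ is empty. So $z'$ is a product of the $t_a$ and $m_a$, and its first two coordinates are equal.
- The first two coordinates of $u$ and $u'$ are empty.

The equation $s_1zu=z'u'$ now gives $g(1w)=g'(1w)$.

For the last statement, take one role that sends $\alpha$, with $S_0=\{\varepsilon\}$ and secret $\gamma$. ∎

## 8 Future work

Our theory of exponentiation has no multiplication of bases, so it does not cover Pedersen commitments or homomorphic ElGamal encryption. Example 1.2 shows where a new idea is needed. If doubling is replaced by an abstract homomorphism, the integer $k$ can no longer be reduced modulo a fixed number.

We have also treated only one group operator at a time. It would be useful to know whether elimination is preserved by disjoint combinations of theories. Finally, the proof of Theorem 7.1 uses the empty word, and we do not know whether the same statement holds for nonempty words.

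## Appendix A. Proof of Theorem 3.1 for FREE

Flatten $\varphi$ and $\psi$ into applications and equations between variables. Let $\Delta$ and $\omega$ be as in Section 3.2. Let $\approx$ be the least equivalence on $D\cup X$ that contains the variable equations of $\varphi$ and has the following property: for applications $v=f(\bar v)$ and $v'=f(\bar v')$ in $\varphi\cup\Delta$, we have $v\approx v'$ iff $\bar v\approx\bar v'$.

The map $\omega$ is constant on classes, so no class contains two elements of $D$. Hence $\approx$ is reached by at most $|X|$ merges, each justified by at most two equations.

The classes form a partial algebra with injective operations. Complete it to a model by giving each undefined application, in turn, a new element as its value. If the assertion is derivable, Lemma 2.3 gives a solution $\nu$ of $\psi$ in this model. For each value $e$ of $\nu$, define an expression $t_e$.

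- If $e$ is a class, choose a representative.
- If $e$ is new and is the result of an application $f(v_1,\dots,v_k)$ in $\psi$, take $f(t_{\nu(v_1)},\dots,t_{\nu(v_k)})$.
- Otherwise, take a fixed element of $D$.

The second clause is unambiguous and well founded, since $e$ was created for exactly one application, whose arguments are older. Substitute $t_{\nu(z)}$ for each $z$. Up to $\approx$, every equation of $\psi$ becomes either an identity or an application in $\varphi\cup\Delta$.

Only $O(n)$ equations of $\Delta$ have been used. The algorithm guesses them as a system $\theta$ over new variables $\bar w$. It also guesses the images of $\bar p$ among $\bar w$, the merges, and the witnesses as a directed acyclic graph. It checks the conditions just described, and outputs $\theta$ together with the equations for $\bar p$.

The argument above proves completeness. Conversely, a solution of the output in $D$ turns the checked data into a derivation. ∎

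## Appendix B. Proof of Proposition 5.2

We first treat XOR, AG and DH. The observation that the intruder's linear knowledge can be described independently of its own choices follows [MS05, CR05].

**Normal forms.** The standard algebra is a free $R$-module on the following *basic* elements:

- names;
- elements $f(\bar a)$ with $f\in F$;
- destructor applications to which no equation applies;
- for DH, *exponentials* $\exp(b,e)$, where $e\neq0$ and $b$ is not an exponential.

Each basic element determines the operator and arguments displayed here.

**Programs.** Replace each target by a new variable and an equation. Add a final set containing $S_m$ and all names of the system, and make every remaining variable a target of it. This preserves solvability: an endomorphism can send all other names to a value from $S_0$.

Write the system as a straight-line program of $n$ *honest gates*. Some gates are inputs, some are outputs, and the equations are tests between gates. By executability, each $S_i$ can be computed and output before its targets are input.

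A solution interleaves this program with *intruder gates*. Call outputs and intruder gates *known*. An intruder gate reads only earlier known gates, and each input copies a linear intruder gate. Linear gates compute $R$-linear combinations. Each name has one honest gate.

**Justifications.** A nonlinear gate is *fresh* if its value is a basic element absent from the supports of all earlier values. By induction, each basic element in a support is the value of a fresh gate. Every other nonlinear gate $G$ *repeats* the value of an earlier gate $G'$. Moreover, linear equations between earlier gates force this repetition, as follows.

1. If $G$ applies a free operator, or a destructor to which no equation applies, then $G'$ is the fresh gate with that value. We equate their arguments.
2. If a destructor equation applies, its first argument equals a fresh constructor gate. We record this equality and the equality of keys. For $\mathsf{adec}$, this also uses a fresh $\mathsf{pk}$ gate. The gate $G'$ is an argument of the constructor gate.
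3. Suppose $G=\exp(A,E)$. If the value of $A$ is an exponential, equate $A$ with the fresh gate $\exp(A',E')$ that created it, and continue with $A'$. This *chain* ends at a gate holding the base. If the exponents, including $E$, sum to zero, record that equation and take the base as $G'$. Otherwise $G'$ is an earlier fresh exponential gate. We record its chain too, and equate the two bases and the two sums of exponents.

We call these equations the *justification* of $G$. It *mentions* the fresh gates whose defining operations it uses.

Give each fresh gate a separate formal generator. Give each repeating gate the *formal value* of its $G'$, and evaluate linear gates linearly. In a solution, the fresh values are distinct basic elements, so all justifications and tests hold formally.

Conversely, consider any program whose justifications and tests hold formally. Map each generator to the actual value of its gate. Induction along the program shows that this sends formal values to actual values. So the program is a solution. It therefore suffices to find such a program of polynomial size, since the formal conditions can be checked in polynomial time.

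**Bounding the gates.** Replace each nonlinear intruder gate whose value is already held by a known gate with a copy of that gate. The remaining repeating intruder gates have distinct values, each equal to the value of an honest gate. There are at most $n$ of them.

Next process the intruder's exponentiations in order. If the first argument of $\exp(A,E)$ has a value created by a fresh intruder gate $\exp(A',E')$, replace it by $\exp(A',E'+E)$. This preserves values and freshness. Now no chain contains two consecutive intruder gates, so chains have length $O(n)$.

The justifications therefore mention $O(n^2)$ fresh gates. Replace every unmentioned fresh intruder gate by $0$. This sets its formal generator to zero, which preserves all justifications and tests. Finally, merge the linear intruder gates, retaining only those read by inputs or by nonlinear gates. There remain $O(n^2)$ gates.

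**Bounding the coefficients.** Let $v(G)$ be the formal value of $G$. Let $v_0(G)$ be its formal value when every linear intruder gate is set to zero. For every gate other than these,
$$v(G)=v_0(G)+\sum_I a_{G,I}\,v(I),\tag{3}$$
where $I$ ranges over earlier linear intruder gates. The vectors $v_0(G)$ and the coefficients $a_{G,I}$ have polynomial bit size. They do not depend on the intruder's coefficients.

By induction using (3), the formal values of the known gates before any point span the same module as their $v_0$-values. So each $v(I)$ is a linear combination of fixed vectors $v_0(G)$, with $G$ earlier and known. Conversely, (3) shows how to implement any such combination with known gates.

Take the multipliers in these combinations as unknowns. The justifications and tests form a solvable linear system of polynomial size. It has a solution of polynomial size [Sch86, Ch. 5], which gives the required program.

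For FREE, linear gates are copies and formal values are single generators. Use a gate from $S_0$ in place of $0$. The same proof applies, with no chains or coefficients to bound. ∎
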